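# Hidden diamond structures for generic causal discovery from two variables: a sharp threshold at 9 × 4 tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden common causes make it hard to establish causation from observational data. Mani, Spirtes and Cooper showed that a Y structure on four observed variables does so in the large sample limit. This paper determines how far the number four can be lowered. The setting is acyclic Bayesian networks with finite-state variables, and conclusions must be correct for almost every choice of the conditional probability tables. No bound is placed on the number of hidden variables or on their numbers of states.

Two observed variables can suffice. If $X$ has at least nine states and $Z$ has at least four, an explicit polynomial test on their joint table certifies that $X$ causes $Z$ and gives a positive lower bound on the effect. A diamond structure with two hidden binary variables passes the test for almost all parameters. Both numbers are optimal: if $X$ has at most eight states, or $Z$ at most three, no reliable method certifies the relation for a set of parameters of positive measure in any structure. Certifying an *unconfounded* cause is impossible with two variables of any size, and is possible with three variables having nine, four and two states.

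## 1 Introduction

An association between two variables may be produced entirely by causes that were never measured. Mani et al. (2006) showed that this obstacle can sometimes be overcome by scoring directed acyclic graphs (DAGs) on four variables. Suppose that the Y structure $W_1\to X\leftarrow W_2$, $X\to Z$ scores highest in the large sample limit. Then, under the Markov and faithfulness conditions, $X$ is an unconfounded cause of $Z$. They also noted that hidden variables impose constraints other than conditional independence, and that no feasible search using such constraints was known to be correct.

Several methods use fewer variables, at the cost of further knowledge. The three-variable rule of Cooper (1997) needs a variable known not to be an effect of the other two. Two-variable methods for discrete data typically restrict the mechanisms, for example to additive noise (Peters et al., 2011) or to a deterministic coarsening of the cause (Cai et al., 2018). Lee and Spekkens (2017) distinguish functional models of two binary variables algebraically, but show that each has a purely confounded equivalent. Zjawin et al. (2021) certify causal influence from the nonnegative rank of a two-way table, given a bound on the number of states of the confounder. Closest to our approach, Janzing et al. (2011) study the position of the points $P(Z\mid x)$ in the simplex. Their method detects a hidden variable with few states, but does not tell a mediator from a confounder.

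A second line of work studies the polynomial constraints of particular hidden variable models (Geiger & Meek, 1998; Settimi & Smith, 1998; Garcia, 2004), or generic identification when the graph is known (Allman et al., 2015). Ng et al. (2024) use equality constraints in score-based search for linear latent variable models under graphical restrictions.

We keep the model class of Mani et al.: discrete networks with unrestricted tables and arbitrary hidden structure. We ask for conclusions that are correct outside a set of parameters of measure zero. This is the usual justification of faithfulness, but it permits further exceptional null sets. Such a change is unavoidable, since every positive table in which $X$ and $Z$ are dependent is faithful to $Z\to X$. Let $X$ have $r$ states and $Z$ have $s$ states. In this setting we prove the following.

1. If $r\ge 9$ and $s\ge 4$, a test on the joint table of $X$ and $Z$ certifies that $X$ causes $Z$, and bounds the effect from below (Theorem 1).
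2. The relation can be certified in a given structure exactly when adding measurement error to $X$ would raise the dimension of its model (Theorem 2).
3. If $r\le 8$ or $s\le 3$, this happens in no structure (Theorem 3).
4. The least number of observed variables that can certify an unconfounded cause is three (Theorem 4).

Section 2 sets out the framework, and Section 3 describes chain and diamond structures. Section 4 contains the theorems and proofs. Appendices A and B turn the test into a search and a score.

## 2 Background

This section defines the networks, the meaning of a reliable conclusion, and the algebraic facts that we need. Upper case letters denote variables, and the corresponding lower case letters denote their states.

### 2.1 Causal Bayesian networks

A *structure* $G$ is a finite DAG in which each variable has a specified finite number of states, at least two. Some variables are observed and the others are hidden. The *parameters* $\theta$ are one conditional probability table for each variable. We take them to be positive, which discards a null set, so they range over an open polytope $\Theta_G$.

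The joint distribution is the product of the tables. The intervention $do(x)$ removes the table of $X$ from the product and sets $X=x$. Data are independent samples from the observed margin, without selection bias.

We say that $X$ *causes* $Z$ if it is an ancestor of $Z$. A *confounder* is a variable other than $X$ that has a directed path to $X$ and a directed path to $Z$ avoiding $X$.

### 2.2 Tables and profiles

Except in Theorem 4(b), only $X$ and $Z$ are observed. The states of $X$ are $0,\dots,k$, where $k=r-1$. The *joint table* $M=T_G(\theta)$ is the $r\times s$ matrix with entries $P(x,z)$. Write $p_x=P(x)$, and call $m_x=P(Z\mid x)\in\mathbb R^s$ the *profile* of $x$. The rank of $M$ is one more than the dimension of the affine hull of its profiles.

### 2.3 Sound rules

A *rule* for a causal claim is a Borel set $E$ of observed distributions, on which the claim is asserted. It *detects* $G$ if $T_G^{-1}(E)$ has positive Lebesgue measure. It is *sound* if it detects no structure in which the claim is false. There are countably many structures, so a sound rule errs with probability zero under any prior that has a density on each $\Theta_G$.

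Lower bounds for rules apply to all statistical procedures. Suppose that, for almost all parameters of every structure, a procedure asserts a false claim with probability tending to zero. Then the distributions at which its probability of asserting the claim does not tend to zero form a sound rule.

### 2.4 Varieties

We use the following standard facts.

- A nonzero polynomial vanishes only on a null set.
- The Zariski closure of a polynomial image of affine space is irreducible. Its dimension is the largest rank of the Jacobian, which is attained almost everywhere. Its proper subvarieties have smaller dimension.
- A submersion pulls null sets back to null sets. It pulls subsets of its image that have positive measure back to sets of positive measure.

Let $V_G$ be the complex Zariski closure of $T_G(\Theta_G)$. It contains $T_G(\theta)$ for all $\theta$ satisfying the sum-to-one equations, even with negative or complex entries.

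For $1\le d\le\min(r,s)$, let $\mathcal R_d$ be the set of complex $r\times s$ matrices of rank at most $d$ whose entries sum to one. It is irreducible of dimension $d(r+s-d)-1$. Its real matrices of rank exactly $d$ form a smooth manifold of that dimension.

A polynomial map is *multi-affine* if it has degree at most one in each variable.

## 3 Chain and diamond structures

We first describe a structure whose constraint has no causal content, and then one whose constraint does.

### 3.1 Chain structure

In the chain $X\to H\to Z$, with $H$ hidden and binary, all profiles lie on a line. The structure $X\leftarrow H\to Z$ produces exactly the same tables. The constraint is evidence of a bottleneck, but it does not show that $X$ causes $Z$.

### 3.2 Diamond structure

```
    X ---> H          X ---> H
    |      |          ^      |
    v      v          |      v
    U ---> Z          U ---> Z
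```

Figure 1: The two diamond structures. The variables $U$ and $H$ are hidden and binary.

The two structures in Figure 1 produce the same tables. The second appears in Zjawin et al. (2021), who derive its rank bound. In both, $U$ and $H$ are independent given $X$. With $u_x=P(U=1\mid x)$ and $h_x=P(H=1\mid x)$, it follows that

$$m_x=c_0+u_xc_1+h_xc_2+u_xh_xc_3,\tag{1}$$

where the vectors $c_i$ depend only on the table of $Z$.

A *saddle* is a surface $\{c_0+uc_1+hc_2+uhc_3: u,h\in\mathbb R\}$ with $c_1,c_2,c_3$ linearly independent. In affine coordinates $(u,h,w)$ on its hull, its equation is $w=uh$. The lines on a saddle form two *rulings*: those with $u$ constant and those with $h$ constant. Distinct lines of one ruling lie in distinct parallel planes, so they are a positive distance apart.

Saddles in three-dimensional space form an eight-parameter family, so lying on one is a constraint on nine points. If $X$ does not cause $Z$, varying the table of $X$ moves the profiles freely within their affine hull, and a curved constraint holds only by accident. The next section makes this precise.

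## 4 Diamond structure theorems

Given nine points of $\mathbb R^3$, form the $9\times10$ matrix of values of the monomials of degree at most two. Its signed maximal minors are the coefficients of a polynomial vanishing at the nine points. Let $\Delta$ be the determinant of the quadratic part of this polynomial.

Thus $\Delta\neq0$ exactly when the points satisfy a unique equation of degree at most two, up to scale, and its quadratic part is nonsingular. This condition does not depend on the affine coordinates. Points on a saddle have $\Delta=0$, because the form $uh$ is singular on $\mathbb R^3$. Nine general points of a sphere have $\Delta\ne0$.

**Definition 1 (Saddle test).** A joint table with $r\ge9$ *passes the saddle test* if it has rank four and $\Delta(m_0,\dots,m_8)=0$, computed in affine coordinates on the hull of its profiles.

To analyze an arbitrary structure, we divide its parameters into three parts:

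- the table $P(x\mid\pi)$, where $\pi$ is a joint state of the parents of $X$;
- for each $x$, the vector $b_x$ of free entries that the tables of the children of $X$ use when $X=x$;
- all remaining parameters, denoted by $\eta$.

The distribution $P(\pi)$ depends only on $\eta$. Write $P(x\mid\pi)=p_x(1+\alpha_x(\pi))$. Then $\alpha_x$ lies in the vector space $\{\alpha:\sum_\pi P(\pi)\alpha(\pi)=0\}$, on which we choose linear coordinates. Put $t_x=(\alpha_x,b_x)$.

**Lemma 1.** *For fixed $\eta$ there is a multi-affine map $F(\alpha,b)$, of total degree at most one in $\alpha$ and with coordinates summing to one, such that for every $x$*

$$P(Z\mid x)=F(\alpha_x,b_x),\qquad P(Z\mid do(x))=F(0,b_x).$$

*If $X$ does not cause $Z$, then $F$ does not depend on $b$.*

*Proof.* Multiply all tables except that of $X$, using the entries $b$ for the children of $X$. Sum out all variables except $Z$ and the parents of $X$, and call the result $Q(\pi,z;b)$. Each term contains one entry from each table, so $Q$ is multi-affine in $b$. We have $\sum_zQ(\pi,z;b)=P(\pi)$, and

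$$P(x,z)=\sum_\pi P(x\mid\pi)Q(\pi,z;b_x),\qquad P(z\mid do(x))=\sum_\pi Q(\pi,z;b_x).$$

Set $F(\alpha,b)=\sum_\pi(1+\alpha(\pi))\,Q(\pi,\cdot\,;b)$. If $X$ does not cause $Z$, the descendants of $X$ sum out of $Q$, and $b$ disappears. □

The vectors $\alpha_x$ are tied together by the equation $\sum_xp_x\alpha_x=0$. The next lemma handles this tie.

**Lemma 2.** *Fix $\eta$, and let $\Psi$ be a polynomial in $r$ profiles. Suppose that $\Psi(F(0,b),F(t_1),\dots,F(t_k))\neq0$ for some real $b,t_1,\dots,t_k$. Then $\Psi(m_0,\dots,m_k)\ne0$ for almost all values of the parameters other than $\eta$.*

*Proof.* Those parameters correspond diffeomorphically to an open set of values of $(p_1,\dots,p_k,b_0,t_1,\dots,t_k)$, with

$$p_0=1-\sum_{x\ge1}p_x,\qquad \alpha_0=-\frac1{p_0}\sum_{x\ge1}p_x\alpha_x.\tag{2}$$

In these coordinates $\Psi(m_0,\dots,m_k)$ is a rational function, defined whenever $p_0\neq0$. At $p_1=\dots=p_k=0$ we have $\alpha_0=0$, so by hypothesis the function is not identically zero. □

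**Theorem 1.** *Let $r\ge9$ and $s\ge4$.*

*(a) Each diamond structure passes the saddle test for almost all parameters.*

*(b) For every structure, outside a null set of parameters, a table that passes the test has the following properties. The variable $X$ causes $Z$. The profiles lie on a unique saddle. If $\ell^1_x,\ell^2_x$ are the lines of its two rulings through $m_x$, then for some $i\in\{1,2\}$ we have $P(Z\mid do(x))\in\ell^i_x$ for all $x$. In any norm, for all $x\neq x'$,*

$$\|P(Z\mid do(x))-P(Z\mid do(x'))\|\ \ge\ \min_{i=1,2}\operatorname{dist}(\ell^i_x,\ell^i_{x'})\ >\ 0.\tag{3}$$

*Proof.* (a) By (1), the rank is at most four. It equals four when the four distributions $P(Z\mid U,H)$ are linearly independent and four of the pairs $(u_x,h_x)$ are near the four corners of the unit square. Hence it equals four almost everywhere. Then $c_1,c_2,c_3$ are independent and the profiles lie on a saddle.

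(b) By Fubini's theorem we may fix $\eta$. Let $n$ be the dimension of the affine hull of the image of $F$, and let $\delta$ be the largest rank of its Jacobian. Fix any $b$.

If $n\le2$, the table has rank at most three. If $n\ge4$, we can extend $F(0,b)$ to five affinely independent values of $F$. By Lemma 2 the rank is then almost always at least five.

Suppose that $n=3$ and $\delta=3$. The image of $F$ contains an open subset of its hull. With its first point fixed at $F(0,b)$, the polynomial $\Delta$ is nonzero in the other eight points, as one sees by translating nine general points of a sphere. By Lemma 2, almost always $\Delta\ne0$. In each case so far, the test almost always fails.

There remains the case $n=3$ and $\delta\le2$. Choose $\delta$ variables whose partial derivatives are independent at some point, and freeze the others at that point. The restricted image has a Zariski closure of dimension $\delta$. By irreducibility it has the same closure as the whole image, and therefore the same affine hull.

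A multi-affine map of $\delta$ variables has a hull of dimension at most $2^\delta-1$. Hence $\delta=2$, and the restricted map parameterizes a saddle $S$. The image of $F$ is Zariski dense in $S$, so

$$F(t)=c_0+u(t)c_1+h(t)c_2+u(t)h(t)c_3$$

with $u$ and $h$ nonconstant polynomials.

The functions $u$, $h$ and $uh$ are affine functions of $F$, so each has degree at most one in $\alpha$. Degrees add under multiplication. Therefore one of $u,h$, say $h$, does not depend on $\alpha$. Since $h$ is nonconstant, $F$ depends on $b$, and $X$ causes $Z$ by Lemma 1. Moreover, $F(\alpha_x,b_x)$ and $F(0,b_x)$ have the same coordinate $h$. They therefore lie on one line of the corresponding ruling.

The polynomials of degree at most two on the hull restrict to a nine-dimensional space on $S$. Starting from $F(0,b)$, we can choose eight further values of $F$ so that the nine evaluations on this space are independent. By Lemma 2, $S$ is almost always the only quadric in the hull through the profiles, and hence the only saddle.

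Finally, since $u$ and $h$ are nonconstant, Lemma 2 shows that almost always $u(t_x)\ne u(t_{x'})$ and $h(t_x)\ne h(t_{x'})$ for all $x\ne x'$. This gives (3). □

Theorem 1 does not assume that the true structure is a diamond. The bound (3) is computed from the observed table and allows any finite-state hidden confounding.

**Detectable structures**

We next determine which structures can be detected by any sound rule. Call a square complex matrix *balanced* if each column sums to one.

**Lemma 3.** *(a) If $M\in\mathcal R_d$ has rank $d$, then $\mathcal R_d=\{AMB^{\mathsf T}: A,B\text{ balanced}\}$.*

*(b) If $X$ does not cause $Z$ in $G$, then $AV_G\subseteq V_G$ for every balanced $A$. If $Z$ does not cause $X$, then $V_GB^{\mathsf T}\subseteq V_G$ for every balanced $B$.*

*Proof.* (a) Take any matrix in $\mathcal R_d$, and let $y_0,z_0$ be its vectors of row and column sums. Subtracting $y_0z_0^{\mathsf T}$ leaves a matrix whose rows and columns sum to zero. Its column space lies in the original one and omits $y_0$, so its rank is at most $d-1$. The original matrix therefore equals $\sum_{i=0}^{d-1}y_iz_i^{\mathsf T}$, where $y_0,z_0$ have sum one and the other vectors have sum zero.

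For $M$, the $y_i$ are linearly independent, and so are the $z_i$. Sum-preserving linear maps can thus carry them to the vectors of any other such decomposition. The reverse inclusion is clear.

(b) If $X$ does not cause $Z$, its descendants sum out. Applying $A$ to every distribution $P(X\mid\pi)$ then changes the joint table from $M$ to $AM$, and preserves the sum-to-one equations. The second statement is symmetric. □

Given $G$, let $G^\circ$ be obtained by hiding $X$, renaming it $X^\circ$, and adding a new observed $X$ whose only arc is $X^\circ\to X$. In $G^\circ$, the variable $X$ is a noisy measurement and causes nothing. If $d$ is the largest rank of a table of $G$, then Lemma 3 gives $V_{G^\circ}=\mathcal R_d$.

**Theorem 2.** *Suppose that $X$ causes $Z$ in $G$, and let $d$ be the largest rank of its tables. Consider rules for the claim that $X$ causes $Z$.*

*(a) If $\dim V_G<d(r+s-d)-1$, some sound rule holds for almost all parameters of $G$.*

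*(b) Otherwise $V_G=\mathcal R_d$, and no sound rule detects $G$.*

*Proof.* (a) Let $E$ consist of the tables of rank $d$ in $V_G$. It contains $T_G(\theta)$ for almost all $\theta$. Suppose that $E$ detects a structure $G'$ in which $X$ does not cause $Z$. The equations of $V_G$ then hold on a subset of $\Theta_{G'}$ of positive measure, so $V_{G'}\subseteq V_G$. Also $V_{G'}$ contains a table $M$ of rank $d$.

By Lemma 3(b), $AM\in V_{G'}\subseteq V_G$ for every balanced $A$. Since $Z$ does not cause $X$ in $G$, also $AMB^{\mathsf T}\in V_G$ for every balanced $B$. Lemma 3(a) gives $V_G=\mathcal R_d$, a contradiction.

(b) Equality follows from the irreducibility of $\mathcal R_d$. Let $\mathcal M$ be the manifold of real matrices of rank $d$ in $\mathcal R_d$. On an open set $\Theta_0\subseteq\Theta_G$ with null complement, $T_G$ is a submersion onto an open set $O\subseteq\mathcal M$.

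Let $E$ be sound. The tables of $G^\circ$ are $A\,T_G(\theta)$, where $A$ is positive and balanced. By soundness and Fubini's theorem, the set $\{\theta:A\,T_G(\theta)\in E\}$ is null for almost every such $A$. Choose invertible matrices $A_j\to I$ with this property. Each acts diffeomorphically on $\mathcal M$, so $E\cap A_jO$ is null in $\mathcal M$.

Every $M\in O$ lies in some $A_jO$, because $A_j^{-1}M\to M$ and $O$ is open. Hence $E\cap O$ is null in $\mathcal M$, and its preimage in $\Theta_0$ is null. □

Among all noncausal explanations, therefore, only one has to be excluded: that $X$ is a noisy measurement of the real cause.

**The lower bound**

By Theorem 2, it remains to show that no hidden structure, however large, imposes an equation other than a rank bound on a small table. The next lemma is the main step. Its reduction to monomials follows a standard method for bounding the dimensions of secant varieties (see Draisma, 2008).

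**Lemma 4.** *Let $f:\mathbb R^q\to\mathbb R^n$ be multi-affine, with linearly independent coordinate functions, and let $f(t^*)=0$ for some $t^*$. If $k\le7$ or $n\le2$, then the map*

$$\Phi_f(C,t_1,\dots,t_k)=(Cf(t_1),\dots,Cf(t_k)),\qquad C\in\mathbb R^{n\times n},$$

*has a surjective differential at some point.*

*Proof.* **Reduction to monomials.** Translate $t^*$ to the origin. Give the $l$th variable weight $2^l$, so that distinct squarefree monomials have distinct weights. By Gaussian elimination, we may assume that the terms of lowest weight in $f_1,\dots,f_n$ are distinct monomials $t^{e_1},\dots,t^{e_n}$. The vectors $e_i\in\{0,1\}^q$ are nonzero, since $f(0)=0$.

Multiply the $l$th variable by $\varepsilon^{2^l}$, and divide each $f_i$ by its lowest power of $\varepsilon$. These invertible linear changes do not affect the conclusion. As $\varepsilon\to0$, the coefficients of $f_i$ tend to those of $t^{e_i}$. Surjectivity at a given point is an open condition on the coefficients, so it suffices to treat $f_i=t^{e_i}$.

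**The equations.** Choose generic points $t_1,\dots,t_k$ with nonzero coordinates. Distinct Laurent monomials are linearly independent functions. We may therefore assume that evaluating any $j$ distinct monomials used below at any $j$ of the points gives an invertible matrix.

Let $(y_1,\dots,y_k)\in(\mathbb R^n)^k$ be orthogonal to the image of the differential at $(I,t_1,\dots,t_k)$. We must show that it is zero. Put $\rho_{xi}=y_{xi}\,t_x^{e_i}$. Variation of $t_x$ gives

$$\rho_x\in K:=\Big\{\rho\in\mathbb R^n:\sum_i\rho_ie_i=0\Big\},\tag{4}$$

and variation of $C$ gives

$$\sum_{x=1}^k y_{xi}\,t_x^{e_j}=\sum_{x=1}^k\rho_{xi}\,t_x^{e_j-e_i}=0\qquad\text{for all } i,j.\tag{5}$$

We use three observations.

(i) If $\sum_x\gamma_xt_x^{e}=0$ for $k$ distinct exponents $e$ of the form $e_j-e_i$, then $\gamma=0$.

(ii) No three vertices of a cube are collinear.

(iii) A subspace of dimension $j$ contains at most $2^j-1$ nonzero vectors with entries in $\{0,1\}$. Indeed, projection to some $j$ coordinates is injective on it.

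By (iii), $K=0$ when $n\le2$, and then we are done. Assume from now on that $k\le7$. If $n\ge k$, apply (i) to (5) for each fixed $i$. This leaves the case $n=6$, $k=7$, and the cases $n\le5$. In the latter, (iii) gives $\dim K\le1$, except that $\dim K=2$ is possible when $n=5$.

**The case $n=6$, $k=7$.** The $6\times7$ matrix $(t_x^{e_j})$ has rank six, and its kernel is spanned by a vector $\lambda$ with no zero entry. By (5), $y_x=\lambda_x\bar y$ for a single vector $\bar y$. By (4), $\sum_i t_x^{e_i}\,\bar y_ie_i=0$ for all $x$. Since the matrix has rank six, $\bar y_ie_i=0$ for each $i$. Hence $\bar y=0$.

**The case $\dim K=1$.** More generally, suppose that $\rho_x=\gamma_x\sigma$ for a single nonzero $\sigma\in K$. Any two of the $e_i$ are linearly independent, so $\sigma$ has at least three nonzero entries. Let $i$ and $j$ in (5) range over three such indices. By (ii), the differences $e_j-e_i$ take seven distinct values, including zero. By (i), $\gamma=0$.

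**The case $n=5$, $\dim K=2$.** We first find three dependent vectors among the $e_i$. An injective projection of their span identifies them with five of the seven nonzero vectors in $\{0,1\}^3$. These seven contain six triples of the form $\{a,a',a+a'\}$. Each vector lies in at most three triples. Those lying in three are $100$, $010$, $001$ and $111$, and any two of them share a triple. The two omitted vectors thus meet at most five triples, so one triple survives.

Relabel so that a nonzero $\sigma\in K$ is supported on $\{1,2,3\}$, and complete it to a basis $\sigma,\tau$ of $K$. Both $\tau_4$ and $\tau_5$ are nonzero. Otherwise four of the $e_i$ would span a plane, contrary to (iii).

Write $\rho_x=\beta_x\sigma+\gamma_x\tau$. Equation (5) with $i=4,5$ gives $\sum_x\gamma_xt_x^e=0$ for the five exponents $e_j-e_4$ and the five exponents $e_l-e_5$. A coincidence between these lists is a pair $(j,l)$ with $e_j-e_l=e_4-e_5$. By (ii), different such pairs have no index in common, so there are at most two. At least eight exponents are distinct, and $\gamma=0$ by (i). The preceding case then gives $\beta=0$. □

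**Theorem 3.** *If $r\le8$ or $s\le3$, no sound rule for the claim that $X$ causes $Z$ detects any structure.*

*Proof.* Let $X$ cause $Z$ in $G$. Choose $\eta$ to maximize the dimension $n$ of the affine hull of the image of $F$. Then $n\le s-1$, and all tables of $G$ have rank at most $d=\min(n+1,r)$. By Theorem 2(b), it suffices to prove that $\mathcal R_d\subseteq V_G$.

Fix $t^*=(0,b^*)$. Write $F=F(t^*)+Df$, where $D$ is an $s\times n$ matrix with independent columns of sum zero. Then $f$ satisfies the hypotheses of Lemma 4, and either $k\le7$ or $n\le2$.

Keep $b_0=b^*$, and let $t_0=(\alpha_0,b^*)$ be determined by (2). Consider the map

$$(p_1,\dots,p_k,C,t_1,\dots,t_k)\mapsto(p_1,\dots,p_k,v_1,\dots,v_k),\qquad v_x=C\big(f(t_x)-f(t_0)\big).$$

On the slice $p_1=\dots=p_k=0$ we have $t_0=t^*$, so there $v=\Phi_f$. The differential is block triangular, and Lemma 4 makes it surjective at some point. The image therefore contains a nonempty open set of pairs $(p,v)$.

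Take such a pair and one of its preimages. By Lemma 1, the matrix with rows $p_xF(t_x)$ lies in $V_G$. Let $c$ be any vector of sum one, and let $D'$ be any $s\times n$ matrix with columns of sum zero. The vector $F(t_0)$ and the columns of $D$ are linearly independent. Hence some balanced $B$ satisfies $BF(t_0)=c$ and $BD=D'C$. Since $Z$ does not cause $X$, Lemma 3(b) shows that $V_G$ contains the matrix with rows

$$p_0c,\quad p_1(c+D'v_1),\quad\dots,\quad p_k(c+D'v_k).$$

This matrix is polynomial in $(p,v)$, so it lies in $V_G$ for all $(p,v)$. Every member of $\mathcal R_d$ with nonzero row sums has this form. Such members are Zariski dense in $\mathcal R_d$. □

**Corollary 1.** *A sound rule for the claim that $X$ causes $Z$ can detect some structure if and only if $r\ge9$ and $s\ge4$. When $r\ge9$ and $s=4$, every structure detected by any sound rule passes the saddle test for almost all parameters.*

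*Proof.* The first statement combines Theorems 1 and 3.

For the second, the proof of Theorem 3 shows that $G$ is undetectable whenever $\Phi_f$ has a surjective differential for some $\eta$ maximizing $n$. This holds if the maximum is at most two, by Lemma 4. It also holds if some $\eta$ has $n=\delta=3$, since $f$ is then a submersion at some point.

So for a detected structure the maximum is three, and every $\eta$ attaining it has $\delta\le2$. The rank is four almost everywhere. Whenever it is four, the proof of Theorem 1 places the profiles on a saddle. □

**Unconfounded causes**

A Y structure also certifies that there is no confounder. For this stronger claim, the least number of observed variables is three.

**Theorem 4.** *Consider the claim that $X$ causes $Z$ and that they have no confounder.*

*(a) If only $X$ and $Z$ are observed, no sound rule detects any structure, for any $r$ and $s$.*

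*(b) Let $W$, $X$ and $Z$ be observed, with at least nine, four and two states respectively. The following rule is sound: the table of $(W,X)$ passes the saddle test, $W$ and $Z$ are independent given $X$, and $X$ and $Z$ are dependent. It holds for almost all parameters of a diamond from $W$ to $X$ followed by an arc $X\to Z$.*

*Proof.* (a) Let $E$ be sound, and let the claim hold in $G$. Delete the variables other than $Z$ that are not ancestors of $Z$; they do not affect the table. Since there is no confounder, every child of a proper ancestor of $X$ is now $X$ or another proper ancestor of $X$. These ancestors thus affect the table only through $P(X)$.

Let $G_0$ be the structure obtained by deleting them. The induced map $\Theta_G\to\Theta_{G_0}$ is a submersion, as one sees by varying the table of $X$. It suffices to show that $E$ does not detect $G_0$.

Choose an arc $X\to H$ of $G_0$, where $H$ may be $Z$. Form $G'$ by replacing it with $X\leftarrow L\to H$, where $L$ is a new hidden root with $r$ states. Then $L$ is a confounder, so $E$ does not detect $G'$.

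Parameterize the joint distribution of $L$ and $X$ by $P(x)$ and $P(l\mid x)$. The table of $G'$ is that of $G_0$ with

$$P(h\mid x,\omega)=\sum_lP(l\mid x)\,P(h\mid l,\omega),$$

where $\omega$ is the state of the other parents of $H$. Where the matrix $P(l\mid x)$ is invertible, this defines a submersion to $\Theta_{G_0}$. It is onto, because that matrix can be taken arbitrarily close to the identity. If $E$ detected $G_0$, it would therefore detect $G'$.

(b) We use the argument of Cooper (1997), with Theorem 1 replacing background knowledge. Almost all parameters of a discrete network are faithful (Meek, 1995). Apply Theorem 1 to $(W,X)$, treating $Z$ as hidden. In any structure detected by the rule, $W$ causes $X$, the variable $X$ d-separates $W$ from $Z$, and $X$ and $Z$ are marginally d-connected.

Suppose that some $L\ne X$ has a directed path to $X$ and a directed path to $Z$ avoiding $X$, allowing $L=Z$. The walk

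$$W\to\dots\to X\leftarrow\dots\leftarrow L\to\dots\to Z$$

has $X$ as its only collider and meets $X$ nowhere else. It d-connects $W$ and $Z$ given $X$, a contradiction. Hence there is no confounder, and the collider-free path joining $X$ to $Z$ must be directed from $X$ to $Z$.

The last assertion follows from Theorem 1(a), the Markov condition and almost sure faithfulness. □

## 5 Discussion

For generic discrete networks, the four variables of the Y structure can be reduced to three for an unconfounded cause and to two for a cause. In the latter case, $9\times4$ is the smallest table that can support the claim. Variables with more states can thus take the place of additional observed variables.

Soundness needs no bound on the hidden variables, but a discovery does need the true structure to be restrictive, as a diamond is. When the hidden state spaces are unrestricted, the model of two observed variables has no equality constraint other than independence (Evans, 2018). As with Y structures, our guarantees are pointwise in the large sample limit (compare Robins et al., 2003). We make no claim about the sample sizes needed in practice.

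We leave two questions open. The first is the smallest numbers of states that suffice with three observed variables. The second is whether a two-way table can determine a nonzero confounded effect exactly, rather than bound it as in (3).

## A Appendix: Search

A search can apply the saddle test to every ordered pair of variables with enough states. The number of pairs is quadratic in the number of variables, whereas the number of four-variable sets is quartic.

The test requires that all $5\times5$ minors of the matrix of profiles vanish. It also requires three states $z_1,z_2,z_3$ such that the vectors $(1,m_x(z_1),m_x(z_2),m_x(z_3))$ span $\mathbb R^4$ and $\Delta$ vanishes in these three coordinates. It is therefore decided by the vanishing or nonvanishing of polynomially many polynomials in the profiles, each of bounded degree.

Given $N$ cases, evaluate each polynomial at the sample profiles, and treat it as zero if its absolute value is below $N^{-1/4}$. By the law of the iterated logarithm, the error of each evaluation is $O(\sqrt{\log\log N/N})$ almost surely. Hence, with probability one, the sample test agrees with the population test for all large $N$.

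## B Appendix: Scoring measure

For $r\ge9$ and $s\ge4$, a diamond can also be found by scoring three models. Let $\mathcal T_1$ be the probability tables of rank at most three, $\mathcal T_2$ the tables of a diamond with zero parameters allowed, and $\mathcal T_3$ all probability tables. These sets are compact. With cell counts $N_{xz}$, define

$$\operatorname{Score}(j)=\max_{M'\in\mathcal T_j}\sum_{x,z}N_{xz}\log M'_{xz}-\frac{\kappa_j}2\log N,$$

where $\kappa_1=3r+3s-10$, $\kappa_2=3r+4s-9$ and $\kappa_3=rs-1$. Only the order $\kappa_1<\kappa_2<\kappa_3$ matters. The last inequality holds because $\kappa_3-\kappa_2=(r-4)(s-3)-4$.

Let $M$ be the positive population table and $\hat M$ the sample table. If $M\in\mathcal T_j$, the maximum above falls short of the unrestricted maximum by at most $N\,\mathrm{KL}(\hat M\|M)$. This is $O(\log\log N)$ almost surely. If $M\notin\mathcal T_j$, the shortfall grows at least linearly in $N$, by compactness and Pinsker's inequality.

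With probability one, the eventual winner is therefore the first of the three models that contains $M$. So the diamond wins exactly when $M\in\mathcal T_2$ and $M$ has rank four. Such a table passes the saddle test, and Theorem 1 applies. None of the other hidden variable structures has to be scored.
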